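# Nonlinear Spectral Factorization for Convex-plus-Lipschitz Costs: Contracting Generators with Anti-Causal Inverses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral factorization represents a Gaussian process as the response of a stable linear filter to white noise. We prove a nonlinear version. Consider a stationary finite-order Markov process in $\mathbb R^m$ whose negative log-likelihood is a sum of stage costs with bounded second derivatives, and is strongly convex up to Lipschitz terms of any size. Its law is exactly that of the output of a time-invariant, finite-dimensional system driven by $m$-dimensional Gaussian white noise. This system is globally contracting and bi-Lipschitz on $\ell_2$, and its inverse contracts in reverse time. When the Lipschitz terms are absent, the gain bounds can be taken arbitrarily close to those of the linear theory, which gives a causal form of Caffarelli's contraction theorem. A contracting bi-Lipschitz generator also exists for every autoregression with a smooth, compactly supported nonlinearity and additive Gaussian noise, even a chaotic or multistable one. Unlike a linear spectral factor, the generator cannot always be chosen minimum phase.

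## I. Introduction

A stationary Gaussian process with a positive rational spectrum can be generated by passing white noise through a finite-dimensional stable filter. The filter can be chosen minimum phase, and its extreme gains are the square roots of the extremes of the spectrum [1].

Zhang, Wang and Manchester [2] proposed a nonlinear counterpart of the minimum-phase filter: a contracting bi-Lipschitz system whose causal inverse is also contracting. They parameterized such systems by the BiLipREN, and in [3] presented them as the nonlinear extension of spectral factorization. This raises the question of existence. *Which processes can a contracting bi-Lipschitz system generate?*

Contraction looks like a severe restriction. Any two trajectories must merge at a fixed exponential rate under every realization of the noise, whereas two copies of a bistable system can stay apart for arbitrarily long. We show that this objection is valid for models with a stable causal inverse. For a broad class of Markov processes it disappears once the inverse may run backwards in time.

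### A. Representations of Stationary Processes

The problem of writing a process as a causal function of independent noise goes back to Wiener [4] and Rosenblatt [5]. In ergodic theory, mixing finite-state Markov chains are isomorphic to independent sequences [6], and finite-alphabet independent sequences of equal entropy are related by an isomorphism that is causal in one direction [7]. These maps are measurable codes. The theorems provide neither a finite-dimensional Lipschitz realization nor an incremental gain bound.

### B. Lipschitz Transport and Diffusion Models

Caffarelli [8] proved that a density $e^{-U}$ with $\alpha I\preceq\nabla^2U\preceq\beta I$ is the image of a standard Gaussian under a $(\beta^{-1/2},\alpha^{-1/2})$-bi-Lipschitz map. Kim and Milman [9] constructed Lipschitz transport maps by reversing the heat flow. Later work covers Lipschitz perturbations of the potential [10], [11] and lattice field models [12]. Applied to a time series, these maps act on the whole trajectory at once and are not causal. Mikulincer and Shenfeld [13] showed that a Caffarelli-type estimate fails for causal optimal transport on Wiener space.

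Our generator runs the heat-flow transport, in the trigonometric form of [14], on a sliding window of increasingly noisy samples. The sliding window is the idea of rolling diffusion [15] and diffusion forcing [16], where stable long rollouts were observed experimentally. We prove that, with the exact velocity field and a long enough window, this construction is a globally contracting bi-Lipschitz system. To our knowledge this is new.

### C. Contributions

- We prove that every stationary process with a convex-plus-Lipschitz stage cost (Assumption 1) has an exact, finite-dimensional, contracting and bi-Lipschitz generator with a stable anti-causal inverse. No weak-coupling condition is needed. For convex costs the gain bounds approach those of the linear theory (Theorem 3).
- We show that a process with two separated regimes, each persisting with probability bounded above one half from below, has no robustly invertible generator, and hence no BiLipREN generator (Theorem 1).
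- We give a ReLU model class that is contracting and bi-Lipschitz by construction. It approximates each process in Theorem 3 in mean square, with state dimension and gain bounds independent of the accuracy. We also treat stochastic plants whose input is known finitely many steps ahead (Corollaries 1 and 2).

**Notation.** We write $y_{i:j}=(y_i,\dots,y_j)$, $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $\|\cdot\|$ for the $\ell_2$ norm. The difference between two trajectories is denoted by $\Delta$. *White noise* means an independent $\mathcal N(0,I_m)$ sequence.

## II. Preliminaries

We study systems
$$x_{t+1}=f(x_t,w_t),\qquad y_t=g(x_t,w_t),\tag{1}$$
with finite-dimensional state, $w_t,y_t\in\mathbb R^m$, and globally Lipschitz $f,g$.

**Definition 1.** System (1) is *contracting* with rate $\gamma<1$ if, for some constant $C$, any two trajectories with the same input satisfy $|\Delta x_t|\le C\gamma^t|\Delta x_0|$. It is *$(\mu,\nu)$-bi-Lipschitz*, with $0<\mu\le\nu$, if
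$$\mu\|\Delta w\|\le\|\Delta y\|\le\nu\|\Delta w\|$$
whenever $\Delta x_0=0$ and $\Delta w\in\ell_2$. It is *robustly invertible*, or *minimum phase*, if it is contracting and the output equation can be solved for $w_t$ to give another contracting system of the form (1).

By causality, the upper gain bound also holds on finite horizons. The lower bound is required only on the infinite horizon, as is the case for an all-pass filter. BiLipRENs and their cascades with static orthogonal layers are robustly invertible [2].

A contracting system has a unique polynomially bounded solution for each polynomially bounded input on $\mathbb Z$. This *steady state* is the limit of the solutions started from zero at time $-T$, as $T\to\infty$. Changing one input sample at a time shows that it satisfies
$$|\Delta x_t|+|\Delta y_t|\le C\sum_{j\ge0}\gamma^j|\Delta w_{t-j}|.\tag{2}$$

**Definition 2.** A *spectral factor* of a stationary process $Y$ is a contracting system (1) whose steady-state response to white noise has the same law as $Y$.

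**Definition 3.** Let $p\ge1$. A stationary process $(Y_t)_{t\in\mathbb Z}$ has *stage cost* $V:(\mathbb R^m)^{p+1}\to\mathbb R$ if, for every $n$, the law of $Y_{1:n}$ given all other samples has density proportional to
$$\exp\Big(-\sum_{t=1}^{n+p}V(y_{t-p:t})\Big).$$

For example, a stationary Markov chain of order $p$ with transition density $e^{-V}$ has stage cost $V$. In general $e^{-V}$ need not be normalized.

**Assumption 1.** $V=U+B$, where $U$ and $B$ are $C^2$ with bounded second derivatives and $B$ is Lipschitz. There are $0<\alpha\le\beta$ such that, for every $n$, the Hessian of $\sum_{t=1}^{n+p}U(y_{t-p:t})$ with respect to $y_{1:n}$ lies between $\alpha I$ and $\beta I$.

Gaussian autoregressions have quadratic $U$ and $B=0$, and then $1/\beta$ and $1/\alpha$ bound the spectral density. Since $B$ can be arbitrarily large, the assumption also covers multi-well costs and quadratic trajectory costs with smooth, compactly supported obstacle penalties.

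**Remark 1.** Every such $V$ is the stage cost of a stationary process. Let $\mathcal V$ be the total cost of one period of an $n$-periodic sequence. Its $U$-part is $\alpha$-strongly convex, as one sees by applying Assumption 1 over many periods. Under the density proportional to $e^{-\mathcal V}$, integration by parts gives
$$mn=\mathbb E\langle y,\nabla\mathcal V\rangle\ge\alpha\mathbb E|y|^2-C\sqrt n\,\mathbb E|y|.$$
These shift-invariant laws therefore have uniformly bounded second moments per sample. Any weak limit satisfies Definition 3, because the conditional densities depend continuously on $2p$ boundary samples.

## III. Contracting Generative Models

We first explain why the causal inverse must be given up, and then describe the model that replaces it.

### A. A Limit of Robust Invertibility

**Theorem 1.** Let $Y$ be stationary, and let $A,A'\subset\mathbb R^m$ be Borel sets at positive distance, each containing $Y_0$ with positive probability. Suppose that $q+q'>1$ and, almost surely,
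$$\begin{aligned}\mathbb P(Y_{t+1}\in A\mid Y_{\le t})&\ge q&&\text{when }Y_t\in A,\\ \mathbb P(Y_{t+1}\in A'\mid Y_{\le t})&\ge q'&&\text{when }Y_t\in A',\end{aligned}\tag{3}$$
or that this holds with the two destination sets exchanged. Then $Y$ has no robustly invertible spectral factor.

Moreover, $Y$ is not a limit in law of steady-state white-noise responses of robustly invertible systems which, together with their inverses, satisfy (2) with common $C$ and $\gamma$.

*Proof.* A robustly invertible factor gives maps
$$y_t=\mathcal G(w_{\le t}),\qquad w_t=\mathcal H(y_{\le t}),\tag{4}$$
both Lipschitz for the weighted norm in (2). Let $w,w'$ be white noises that are independent up to time $0$ and equal afterwards. Let $\mathcal F_t$ be generated by both up to time $t$. The law of $y_{t+1}$ given $\mathcal F_t$ is its law given $w_{\le t}$, which by (4) is its law given $y_{\le t}$. The same holds for $y'$.

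Let $E_t$ be the event that one of $y_t,y'_t$ lies in $A$ and the other in $A'$. By (3),
$$\mathbb P(E_{t+1}\mid\mathcal F_t)\ge q+q'-1>0\quad\text{on }E_t.$$
By (2), $|y_t-y'_t|\le\gamma^tD$ for a finite $\mathcal F_0$-measurable $D$. Choose $R$ with $\mathbb P(E_0,\,D\le R)>0$. Then $\mathbb P(E_t,\,D\le R)>0$ for all $t$. Hence $\operatorname{dist}(A,A')\le\gamma^tR$ for all $t$, a contradiction.

For the second claim, consider equi-Lipschitz pairs $(\mathcal G_k,\mathcal H_k)$. Convergence in law implies that $\mathcal G_k(0)$ is bounded. Since $\mathcal H_k$ vanishes on the constant sequence $\mathcal G_k(0)$, the values $\mathcal H_k(0)$ are bounded too. By separability, a subsequence of the pairs converges pointwise. By dominated convergence the limit satisfies (4), and it generates $Y$. The first argument then applies. ∎

### B. Nonlinear Delay Line with Anti-Causal Inverse

Fix $d\ge2$ and consider vectors $z=(z_{1-p},\dots,z_d)$ with $z_i\in\mathbb R^m$. Let $\Phi$ be a map on these vectors with $\Phi_i(z)=z_i$ for $i\le0$. The associated *delay line* is
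$$z=(x_t,w_t),\qquad y_t=\Phi_1(z),\qquad x_{t+1}=\Phi_{2-p:d}(z).\tag{5}$$
Its state $x_t=(y_{t-p:t-1},\xi_t)$ consists of $p$ past outputs and $d-1$ hidden registers. When $\Phi$ is the identity, (5) is a delay of $d-1$ steps.

**Definition 4.** The map $\Phi$ is *$(\varepsilon,\kappa)$-local* if there is a symmetric nonnegative matrix $K$ such that
$$|\Delta\Phi_i-\Delta z_i|\le\sum_jK_{ij}|\Delta z_j|,\qquad \max_i\sum_jK_{ij}e^{\kappa|i-j|}\le\varepsilon.$$

**Theorem 2.** Suppose that $\Phi$ is $(\varepsilon,\kappa)$-local with $\varepsilon<1-e^{-\kappa}$. Then:

1. System (5) is contracting with rate $(1+\varepsilon)e^{-\kappa}$.
2. It is $\big((1-\varepsilon)^{d+p},(1+\varepsilon)^{d+p}\big)$-bi-Lipschitz.
3. The map $\Phi$ is a bi-Lipschitz bijection, and the inverse recursion
$$(y_{t-p:t-1},\xi_t,w_t)=\Phi^{-1}(y_{t-p:t},\xi_{t+1})\tag{6}$$
is contracting in reverse time with rate $e^{-\kappa}/(1-\varepsilon)$.

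In particular, the steady-state map is a bijection of the polynomially bounded sequences on $\mathbb Z$.

*Proof.* Put $|z|_k^2=\sum_ie^{2ki}|z_i|^2$. For $|k|\le\kappa$, the matrix $(e^{k(i-j)}K_{ij})$ has row and column sums at most $\varepsilon$. Thus $\Phi-\mathrm{id}$ is $\varepsilon$-Lipschitz in $|\cdot|_k$. It follows that $\Phi$ is bijective and
$$(1-\varepsilon)|\Delta z|_k\le|\Delta\Phi|_k\le(1+\varepsilon)|\Delta z|_k.$$
From (5),
$$\begin{aligned}|\Delta z|_k^2&=|\Delta x_t|_k^2+e^{2kd}|\Delta w_t|^2,\\ e^{-2k}|\Delta\Phi|_k^2&=|\Delta x_{t+1}|_k^2+e^{-2kp}|\Delta y_{t-p}|^2.\end{aligned}$$
Claim 1 follows with $k=\kappa$ and $\Delta w=0$. Claim 3 follows with $k=-\kappa$ and $\Delta y=0$.

When $e^k=1+\varepsilon$, the second line is at most the first. When $e^k=1-\varepsilon$, it is at least the first. Both choices have $|k|<\kappa$. Summing over $t$ proves Claim 2, since contraction gives $\Delta x_t\to0$ for $\Delta w\in\ell_2$.

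Finally, (5) and (6) have the same solutions, and each has a unique steady state. This gives the bijection. ∎

## IV. Nonlinear Spectral Factorization

The main result is the following.

**Theorem 3.** Let $Y$ be a stationary process whose stage cost satisfies Assumption 1. There are $C,\kappa,d_0>0$, depending only on $m,p,U,B$, such that for every $d\ge d_0$:

1. $Y$ has a spectral factor of the form (5) with a $(C/d,\kappa)$-local map $\Phi$. It has $m(p+d-1)$ states and is bi-Lipschitz with bounds independent of $d$. The factor and its reverse-time inverse both contract with rate $e^{-\kappa/2}$.
2. If $B=0$, this factor is $\big(e^{-C/d}\beta^{-1/2},\,e^{C/d}\alpha^{-1/2}\big)$-bi-Lipschitz.

**Remark 2.** For a Gaussian autoregression with the best choice of $\alpha$ and $\beta$, the limiting constants in Claim 2 are the extreme gains of the classical spectral factor. No nonlinear factor has an upper gain below $\alpha^{-1/2}$ in this case: by the Gaussian Poincaré inequality, the output of a $\nu$-Lipschitz factor has spectral density at most $\nu^2$.

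The proof spreads the transport from noise to data over $d$ steps. Each step then amplifies a perturbation by at most $1+C/d$, while the shift reduces its weighted norm by a fixed factor. What must be shown is that the transport is local, uniformly in the window and in the point where it is evaluated.

### A. Decay of Correlations

Estimates of the following kind are known for one-dimensional spin systems; see, for example, [17]. We give a proof with the uniformity we need. Its last step is the Hairer–Mattingly form of Harris' argument [18]. Indices outside $\{1,\dots,n\}$ are omitted.

**Lemma 1.** Let $P\propto e^{-\mathcal U-\mathcal B}$ be a probability measure for $r\in(\mathbb R^m)^n$. Suppose that $\mathcal U$ is $C^2$, that $aI\preceq\nabla^2\mathcal U\preceq bI$ with $a>0$, and that $\partial_i\partial_j\mathcal U=0$ for $|i-j|>p$. Suppose that $\mathcal B=\sum_tB_t(r_{t-p:t})$, with each $B_t$ being $L$-Lipschitz. Put $X_i=r_{i-p:i+p}$. Then, for 1-Lipschitz functions $\varphi,\psi$,
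$$|\operatorname{Cov}_P(\varphi(X_i),\psi(X_j))|\le C\rho^{|i-j|},$$
where $C$ and $\rho\in(0,1)$ depend only on $m,p,a,b,L$.

*Proof.* Let $Q\propto e^{-\mathcal U}$.

*Step 1: a coupling for $Q$.* Fix a nonempty index set $J$ with complement $J^c$. Run the Langevin diffusions for $Q(\cdot\mid r_J=\xi)$ and $Q(\cdot\mid r_J=\xi')$ from the same point with the same Brownian motion. Their difference satisfies
$$\dot\Delta=-H_{J^cJ^c}\Delta-H_{J^cJ}(\xi-\xi'),$$
where $H$ is an average of Hessians of $\mathcal U$.

Choose $k>0$ with $(2p+1)b(e^{kp}-1)\le a/2$, and put $D=\operatorname{diag}(e^{k\operatorname{dist}(i,J)})$. Since $H$ is banded,
$$|DH_{J^cJ^c}D^{-1}-H_{J^cJ^c}|\le a/2,\qquad |DH_{J^cJ}|\le be^{kp}.$$
Hence $|D\Delta|\le C_0|\xi-\xi'|$ at all times, with $C_0=2be^{kp}/a$. A weak limit in time couples the two conditional laws so that, almost surely,
$$|r_i-r_i'|\le C_0e^{-k\operatorname{dist}(i,J)}|\xi-\xi'|.\tag{7}$$

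The density of $r_J$ under $P$, relative to its law under $Q$, is proportional to $\mathbb E_Q[e^{-\mathcal B}\mid r_J]$. If $|J|\le4p+2$, then (7) gives $|\mathcal B(r)-\mathcal B(r')|\le L_1|\xi-\xi'|$ for a constant $L_1$. The logarithm of this relative density is therefore $L_1$-Lipschitz.

*Step 2: moments.* Marginals and conditionals of $Q$ are $a$-strongly log-concave [19]. Such a law has covariance at most $I/a$. By the logarithmic Sobolev and Talagrand inequalities [20], tilting it by the exponential of an $L_1$-Lipschitz function moves it by at most $L_1/a$ in the Wasserstein distance $W_2$.

Set $C_1=L_1/a+\sqrt{m(2p+1)/a}$. Then $\mathbb E_P|X_i-\mathbb E_QX_i|^2\le C_1^2$. For $j-i>2p$, the law $P_\xi$ of $X_j$ given $X_i=\xi$ satisfies
$$\int|\eta-M(\xi)|\,P_\xi(d\eta)\le C_1,\qquad M(\xi)=\mathbb E_Q[X_j\mid X_i=\xi].$$
By (7), there is a constant $\ell>2p$ such that $M$ is $\frac12$-Lipschitz whenever $j-i\ge\ell$. For such $i,j$, every coupling of $P_\xi$ and $P_{\xi'}$ satisfies
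$$\mathbb E|\eta-\eta'|\le\delta/2+2C_1,\qquad \delta=|\xi-\xi'|.\tag{8}$$

*Step 3: overlap.* The negative log-density of $(X_i,X_j)$ under $Q$ has Hessian between $aI$ and $bI$. The upper bound holds because this Hessian is a conditional mean of Hessian blocks minus a covariance. Together with Step 1, this shows that $\log(dP_\xi/dP_{\xi'})$ is $(b\delta+2L_1)$-Lipschitz in $\eta$.

Integrate this function against $P_\xi-P_{\xi'}$ and use (8). For $\delta\le8C_1$, the symmetrized relative entropy is at most $C_2=6C_1(8bC_1+2L_1)$. The inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ [21, Lemma 2.6] gives
$$\mathrm{TV}(P_\xi,P_{\xi'})\le1-q,\qquad q=\tfrac12e^{-C_2}.$$

*Step 4: iteration.* Put $\omega=q/(4C_1)$ and
$$[\psi]=\sup_{\eta,\eta'}\frac{|\psi(\eta)-\psi(\eta')|}{1+\omega|\eta-\eta'|}.$$
A maximal coupling and (8) give
$$\Big|\int\psi\,dP_\xi-\int\psi\,dP_{\xi'}\Big|\le[\psi]\times\begin{cases}1-q/2+\omega\delta/2,&\delta\le8C_1,\\ 1+3\omega\delta/4,&\delta>8C_1.\end{cases}$$
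Conditional expectation across a gap of at least $\ell$ therefore multiplies $[\cdot]$ by at most
$$\rho_1=\max\Big\{1-\frac q2,\ \frac{1+3q/2}{1+2q}\Big\}<1.$$

The windows $X_i$ form a Markov chain under $P$. For $j\ge i$, the function $\bar\psi(\xi)=\mathbb E_P[\psi(X_j)\mid X_i=\xi]$ thus satisfies $[\bar\psi]\le\omega^{-1}\rho_1^{\lfloor(j-i)/\ell\rfloor}$ when $j-i\ge\ell$. By Step 2, $\operatorname{Var}\bar\psi(X_i)\le C[\bar\psi]^2$ and $\operatorname{Var}\varphi(X_i)\le C_1^2$. The Cauchy–Schwarz inequality gives the claim. For $j-i<\ell$, the variance bounds alone suffice. ∎

### B. The Smoothed Cost

From now on, constants depend only on $m,p,U,B$. Fix $n$ and angles $\theta_1,\dots,\theta_n\in[0,\pi/2]$. Set $\theta_i=0$ at the boundary indices $1-p,\dots,0$ and $n+1,\dots,n+p$. Write $s_i=\sin\theta_i$ and $c_i=\cos\theta_i$, and let $sr$ and $cz$ denote entrywise products. Define
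$$\begin{aligned}W(y)&=\sum_{t=1}^{n+p}V(y_{t-p:t})-\tfrac12|y_{1:n}|^2,\\ \Psi(\zeta)&=-\log\int\exp\big(-\tfrac12|r|^2-W(\zeta-sr)\big)\,dr,\end{aligned}\tag{9}$$
where $r$ ranges over $(\mathbb R^m)^n$ and $y,\zeta$ include the boundary indices. For $a>0$, put
$$n_a(\theta)=\frac{a-1}{\cos^2\theta+a\sin^2\theta},\qquad N_a=\operatorname{diag}\big(n_a(\theta_i)I_m\big).$$

**Lemma 2.** There are $C$ and $\rho\in(0,1)$, independent of $n$, $\zeta$ and the angles, such that
$$|\partial_i\partial_j\Psi|\le C\rho^{|i-j|}\qquad(1-p\le i,j\le n+p).\tag{10}$$
If $B=0$, the Hessian of $\Psi$ with respect to $\zeta_{1:n}$ lies between $N_\alpha$ and $N_\beta$.

*Proof.* Normalize the integrand in (9) to a probability density for $r$. Differentiation gives
$$\nabla\Psi=\mathbb E\nabla W,\qquad \nabla^2\Psi=\mathbb E\nabla^2W-\operatorname{Cov}(\nabla W).\tag{11}$$
Apart from the $B$ terms, the negative log-density of $r$ has Hessian
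$$\operatorname{diag}(c)^2+\operatorname{diag}(s)H\operatorname{diag}(s),$$
where $H$ is the Hessian in Assumption 1. This matrix is banded and lies between $\min(1,\alpha)I$ and $\max(1,\beta)I$. The $B$ terms are Lipschitz in $r$, uniformly in $\zeta$ and the angles. So Lemma 1 applies.

Each component of $\partial_iW(\zeta-sr)$ is a uniformly Lipschitz function of $r_{i-p:i+p}$. For boundary indices $i$, these variables lie in $X_1$ or $X_n$. Since $\nabla^2W$ is bounded and banded, (10) follows.

For the second claim, fix the boundary values and use the identity
$$|r_i|^2+(a-1)|\zeta_i-s_ir_i|^2=n_a(\theta_i)|\zeta_i|^2+(c_i^2+as_i^2)|r_i'|^2,$$
where $r_i'=r_i-s_in_a(\theta_i)\zeta_i$. It expresses $\exp(-\Psi+\frac12\zeta_{1:n}^\top N_a\zeta_{1:n})$ as a Gaussian integral over $r'$ of $e^{-W_a}$. Here $W_a=W-\frac{a-1}2|y_{1:n}|^2$ is evaluated at an affine function of $(\zeta_{1:n},r')$.

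For $a=\alpha$, the function $W_a$ is convex, so the integral is log-concave by Prékopa's theorem [19]. For $a=\beta$, it is concave, so the integral is log-convex by Hölder's inequality. ∎

### C. The Factor and Its Gain Bounds

*Proof of Theorem 3.* Let $h=\pi/(2d)$, and let $G$ be a white noise independent of $Y$.

*Step 1: one step of transport.* Fix $n>d$. For $\tau\in[0,1]$, set
$$\theta_i=h(i-\tau)\quad(1\le i\le d),\qquad \theta_i=\pi/2\quad(d<i\le n),$$
and let $\Psi_\tau$ be the corresponding function (9). Define
$$Z_i=c_iY_i+s_iG_i,\qquad R_i=-s_iY_i+c_iG_i.$$
At the boundary indices, $Z_i=Y_i$. Write $Z(\tau)=Z_{1-p:d}$, which does not depend on $n$.

Condition on the samples of $Y$ outside $\{1,\dots,n\}$. The change from $(Y_i,G_i)$ to $(Z_i,R_i)$ is a rotation, so $(Z_{1:n},R_{1:n})$ has density proportional to
$$\exp\big(-\tfrac12|z_{1:n}|^2-\tfrac12|r|^2-W(cz-sr)\big).$$
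Integration by parts in $r_i$ and (11) give $\mathbb E[R_i\mid Z=z]=s_i\partial_i\Psi_\tau(cz)$. This does not involve $z_{d+1:n}$, because $c_i=0$ there.

For $1\le i\le d$ we have $dZ_i/d\tau=-hR_i$. The conditional law of $Z(\tau)$ therefore solves the continuity equation of
$$\dot z_i=-hs_i\,\partial_i\Psi_\tau(cz),\qquad 1-p\le i\le d.\tag{12}$$
The right boundary $b=z_{n+1:n+p}$ enters as a parameter, and the entries $i\le0$ do not move. Let $\Phi^n(\cdot\,;b)$ be the flow of (12) from $\tau=0$ to $\tau=1$.

The field is globally Lipschitz by Lemma 2, and is integrable against these laws. Such a solution of the continuity equation is the image of its initial law under the flow [22, Prop. 8.1.8]. With $b_n=Y_{n+1:n+p}$, we obtain
$$\big(Y_{\le0},\Phi^n(Z(0);b_n)\big)\overset{\rm law}{=}\big(Y_{\le0},Z(1)\big).\tag{13}$$

*Step 2: locality.* The difference $\delta$ of two solutions of (12) with the same $b$ satisfies
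$$\dot\delta_i=-hs_i\sum_{j=1-p}^dN_{ij}c_j\delta_j,\tag{14}$$
where $N$ is an average of Hessians of $\Psi_\tau$. Let $M_{ij}=Ch\rho^{|i-j|}$, with the constants of (10). Picard iteration gives
$$|\delta_i(1)-\delta_i(0)|\le\sum_jK_{ij}|\delta_j(0)|,\qquad K=e^M-I.$$
Take $e^\kappa=\rho^{-1/2}$. The weighted row-sum norm in Definition 4 is submultiplicative, and its value at $M$ is $O(h)$. Hence $\Phi^n(\cdot\,;b)$ is $(C/d,\kappa)$-local, with $K$ independent of $n$ and $b$.

*Step 3: removing the right boundary.* By (10) and Grönwall's inequality,
$$\sup_z|\Phi^n(z;b)-\Phi^n(z;0)|\le C\rho^{n-d}|b|.\tag{15}$$
The law of $b_n$ does not depend on $n$, so $\rho^{n-d}|b_n|\to0$ in probability. By (13) and (15), the variables $\Phi^n(Z(0);0)$ are tight. Since the maps are uniformly Lipschitz, $\Phi^n(0;0)$ is bounded.

By the Arzelà–Ascoli theorem, a subsequence of $\Phi^n(\cdot\,;0)$ converges locally uniformly to a map $\Phi$. It is $(C/d,\kappa)$-local, fixes the entries $i\le0$, and satisfies
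$$\big(Y_{\le0},\Phi(Z(0))\big)\overset{\rm law}{=}\big(Y_{\le0},Z(1)\big).\tag{16}$$
For large $d$, Theorem 2 gives the contraction rates in Claim 1. It also gives the bounds $(1\pm C/d)^{d+p}$, which stay away from $0$ and $\infty$.

*Step 4: the output law.* Put
$$\Xi_t=\big(\cos(ih)Y_{t+i}+\sin(ih)G_{t+i}\big)_{i=1}^{d-1}.$$
Then $Z(0)=(Y_{1-p:0},\Xi_0,G_d)$ and $Z(1)=(Y_{1-p:1},\Xi_1)$. Moreover, $G_d$ is independent of $(Y_{\le0},\Xi_0)$.

Suppose that the past outputs and hidden registers of (5) have the joint law of $(Y_{\le0},\Xi_0)$. By (16), after one step with a fresh Gaussian input they have the law of $(Y_{\le1},\Xi_1)$. By stationarity, this is the same law.

If (5) is started in this way at time $-T$, its outputs therefore have the finite-dimensional distributions of $Y$. By contraction, they converge in probability to the steady-state outputs as $T\to\infty$. This proves Claim 1.

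*Step 5: gains for convex costs.* Let $B=0$. For $a\in\{\alpha,\beta\}$ and $|\eta|\le1$, define
$$\lambda(\theta)=\frac{e^{\eta\theta}}{\sqrt{\cos^2\theta+a\sin^2\theta}},\qquad\text{so that}\qquad \frac{\lambda'}{\lambda}=\eta-\sin\theta\cos\theta\;n_a(\theta).$$
Along (14), put $\lambda_i=\lambda(\theta_i)$, $v_i=\lambda_i\delta_i$ and $E=\sum_{i=1}^d|v_i|^2$. With $T_{ij}=\lambda_is_ic_j/\lambda_j$,
$$\begin{aligned}\frac{\dot E}{2h}={}&-\eta E+\sum_{i=1}^ds_ic_in_a(\theta_i)|v_i|^2-\sum_{i,j=1}^dT_{ij}\,v_i^\top N_{ij}v_j\\&-\sum_{i=1}^d\sum_{j\le0}\lambda_is_i\,v_i^\top N_{ij}\delta_j.\end{aligned}$$

Since $N$ is symmetric, we may replace $T_{ij}$ by $(T_{ij}+T_{ji})/2$. The geometric mean of $T_{ij}$ and $T_{ji}$ is $\sqrt{s_ic_is_jc_j}$, and
$$0\le\tfrac12(T_{ij}+T_{ji})-\sqrt{s_ic_is_jc_j}\le\tfrac12|T_{ij}-T_{ji}|\le Ch|i-j|.$$
The last inequality holds because $T_{ij}$ is a uniformly Lipschitz function of $(\theta_i,\theta_j)$. In the sum over $j\le0$, we use $s_i\le hi\le h|i-j|$.

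Both errors are summable against (10). With $\tilde v_i=\sqrt{s_ic_i}\,v_i$, and with the matrices restricted to the indices $1,\dots,d$, this gives
$$\Big|\frac{\dot E}{2h}+\eta E+\tilde v^\top(N-N_a)\tilde v\Big|\le C_*h\big(E+|\delta_{1-p:0}|^2\big).$$
Here $C_*$ is independent of $n$, $d$ and $\eta$. Take $d$ so large that $C_*h\le1$. By Lemma 2,
$$\begin{aligned}\dot E&\le2C_*h^2|\delta_{1-p:0}|^2&&\text{for }(a,\eta)=(\alpha,C_*h),\\ \dot E&\ge-2C_*h^2|\delta_{1-p:0}|^2&&\text{for }(a,\eta)=(\beta,-C_*h).\end{aligned}$$

Integrate over $\tau$, noting that $\delta_{1-p:0}$ is constant. The resulting inequalities pass to the limit $\Phi$. Along two trajectories of (5), we have $\delta_{1-p:0}=\Delta y_{t-p:t-1}$ and
$$E(1)-E(0)=|\Delta y_t|^2-\frac{e^{\eta\pi}}a|\Delta w_t|^2+S(\Delta\xi_{t+1})-S(\Delta\xi_t),$$
where $S(\xi)=\sum_{i=1}^{d-1}\lambda(ih)^2|\xi_i|^2$.

Sum over $t$ with $\Delta x_0=0$ and $\Delta w\in\ell_2$. By Theorem 2, $\Delta y\in\ell_2$ and $\Delta\xi_t\to0$. Therefore
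$$\begin{aligned}(1-2pC_*h^2)\|\Delta y\|^2&\le e^{\pi C_*h}\alpha^{-1}\|\Delta w\|^2,\\ (1+2pC_*h^2)\|\Delta y\|^2&\ge e^{-\pi C_*h}\beta^{-1}\|\Delta w\|^2.\end{aligned}$$
Since $h=\pi/(2d)$, Claim 2 follows for large $d$. ∎

### D. Neural Models and Systems with Inputs

Let $K$ be the matrix from Step 2, and let $|\cdot|_{\ell_1}$ be the sum of absolute values. For $i\ge1$, parameterize each scalar component of $\hat\Phi_i(z)-z_i$ as
$$\min_{1\le l\le J}\Big(a_l+\sum_jK_{ij}|z_j-z_j^l|_{\ell_1}\Big),\tag{17}$$
with free parameters $a_l$ and $z^l$. This is a ReLU network. For all parameter values, $\hat\Phi$ is $(mC/d,\kappa)$-local. For large $d$, Theorem 2 therefore applies to the whole class, with constants independent of $J$.

**Corollary 1.** Under the hypotheses of Theorem 3, fix a sufficiently large $d$. For every $\epsilon>0$ there is a delay line of the form (17) whose steady-state response $\hat y$ to white noise can be coupled to $Y$ so that $\sup_t\mathbb E|\hat y_t-Y_t|^2\le\epsilon$.

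*Proof.* Take a dense sequence $z^l$, and let $a_l$ be the value at $z^l$ of the corresponding component of $\Phi-\mathrm{id}$. This is McShane's extension formula. As $J\to\infty$, $\hat\Phi\to\Phi$ pointwise, with a uniform linear growth bound.

Drive both delay lines by the same noise. With $\gamma<1$ the rate from Theorem 2,
$$|\hat x_{t+1}-x_{t+1}|_\kappa\le\gamma|\hat x_t-x_t|_\kappa+|(\hat\Phi-\Phi)(x_t,w_t)|_\kappa.$$
The steady states are jointly stationary and, by (2), square integrable. The $L^2$ norm of the state error is thus at most $(1-\gamma)^{-1}$ times that of the last term. The latter tends to zero by dominated convergence, and the output is an entry of the next state. ∎

**Corollary 2.** Consider a plant with input $u_t$ and transition density $\exp(-V(y_{t-p:t},u_t))$. Suppose that $V=U+B$, where both terms are $C^2$ with bounded second derivatives in all arguments and $B$ is Lipschitz. Suppose also that the Hessian of $\sum_{t=1}^nU(y_{t-p:t},u_t)$ in $y_{1:n}$ lies between $\alpha I$ and $\beta I$, with $\alpha>0$, for all $n$ and $u$.

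Then for large $d$ there is a Lipschitz map $\Phi(z;u_{1:d})$, which is $(C/d,\kappa)$-local in $z$, such that the delay line using $\Phi(\cdot\,;u_{t:t+d-1})$ at time $t$ has the following properties.

1. For every deterministic input and initial condition of the plant, it reproduces the law of the response exactly, from a suitable random initial state.
2. It is contracting, and its incremental gain from $u$ to $y$ is bounded uniformly over all noise realizations.

*Proof.* The law of $Y_{1:d}$ given the past has density $\exp(-\sum_{t=1}^dV(y_{t-p:t},u_t))$. Use this sum in (9), with $n=d$ and no right boundary. The proof of Lemma 2 is unchanged. Formula (11) and Lemma 1 also bound the mixed derivatives of $\Psi$ in $\zeta$ and $u$.

Steps 1 and 2 now give a local map satisfying (16), which is Lipschitz in $u_{1:d}$ by Grönwall's inequality. As in Step 4, the update at time $t$ carries the law of $(Y_{\le t-1},\Xi_{t-1})$ to that of $(Y_{\le t},\Xi_t)$. Claim 1 follows by induction. The contraction norm in Theorem 2 does not depend on $u$, and the update is Lipschitz in $u$. This gives Claim 2. ∎

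## V. Examples

### A. Chaotic and Multistable Autoregressions

**Corollary 3.** Let $F:(\mathbb R^m)^p\to\mathbb R^m$ be smooth with compact support, let $\sigma>0$, and let $e$ be white noise. The stationary Markov process
$$Y_t=F(Y_{t-p:t-1})+\sigma e_t\tag{18}$$
has a finite-dimensional bi-Lipschitz spectral factor.

*Proof.* The stage cost of (18) can have unbounded second derivatives, so we first change coordinates. Let $M=\sup|F|$. Choose $R$ such that $F$ vanishes when any argument has norm greater than $R$. Take a smooth $\chi:\mathbb R^m\to[0,1]$ that vanishes for $|y|\le R+M$, equals one for large $|y|$, and satisfies $M|\nabla\chi|\le\frac12$.

For $|a|\le M$, the map $T_a(y)=y-\chi(y)a$ is a $(\frac12,\frac32)$-bi-Lipschitz diffeomorphism. Set
$$\tilde y_t=T_{a_t}(y_t),\qquad a_t=F(y_{t-p:t-1}).$$
The points $y_t$ and $\tilde y_t$ are either equal or both of norm greater than $R$. Hence $a_t=F(\tilde y_{t-p:t-1})$ as well. The change of coordinates is therefore causal and Lipschitz, with memory $p$, in both directions.

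The transformed process is Markov of order $p$, with $\tilde Y_t=T_{a_t}(a_t+\sigma e_t)$. This equals $\sigma e_t$ when $a_t=0$ or when $|e_t|$ exceeds a fixed radius. Up to a constant, its stage cost is thus $|\tilde y_t|^2/(2\sigma^2)$ plus a smooth, compactly supported function. Apply Theorem 3 to $\tilde Y$ and undo the change of coordinates at the output. ∎

No bound on the derivative of $F$ is needed. For instance, $F$ may agree with the logistic or Hénon recursion on any bounded region, and $\sigma$ may be arbitrarily small.

For a bistable example, take $m=p=1$ and $\sigma\le1$, with $F=2$ on $A=[1,3]$ and $F=-2$ on $A'=[-3,-1]$. Then (3) holds with $q=q'=\mathbb P(|\sigma e_t|\le1)>\frac12$. This process has a bi-Lipschitz spectral factor but no minimum-phase one.

**Remark 3.** Following the factor by the map $y\mapsto(y_t-F(y_{t-p:t-1}))/\sigma$ gives a contracting system that turns white noise into white noise. It acts as an inner factor, but it preserves the Gaussian law and need not preserve distances. The Mazur–Ulam theorem, used in [2] to show that invertible distance-preserving inner factors are affine, does not restrict it.

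### B. A Convex Cost

The minimum-phase property cannot be added to Claim 2 of Theorem 3 either. Let $m=p=1$ and
$$V(y_0,y_1)=\tfrac12y_1^2+k\,\phi(2y_0+y_1),\qquad k>0,$$
where $\phi$ is $C^2$ and convex, $\phi''$ is bounded, $\phi=0$ on $(-\infty,0]$, and $\phi(1)>0$. Assumption 1 holds with $B=0$ and $\alpha=1$.

Write $\mathcal N$ for the standard Gaussian measure. Given all samples except $Y_1,Y_2$, the law of $Y_1$ is proportional to $e^{-k\phi(2y_0+y)}H(y)\mathcal N(dy)$, where
$$H(y)=\int e^{-k\phi(2y+v)}\,\Pi(dv),\qquad \Pi(dv)\propto e^{-k\phi(2v+y_3)}\mathcal N(dv).$$
The function $H$ is nonincreasing and at most one. Since the probability measure $\Pi$ has a nonincreasing density relative to $\mathcal N$, we have $H(2)\ge\mathcal N((-\infty,-4])$.

If $y_0\le-1$, the conditional probability of $Y_1\ge1$ is therefore at least $\mathcal N([1,2])\,\mathcal N((-\infty,-4])$, whatever the value of $k$.

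If $y_0\ge1$, compare the mass on $y>-1$ with the mass on $y\le-2$. Convexity gives $\phi(2y_0-1)-\phi(2y_0-2)\ge\phi(1)$. The conditional probability of $Y_1>-1$ is thus at most $e^{-k\phi(1)}/\mathcal N((-\infty,-2])$.

Both bounds survive averaging over the future samples. For large $k$, Theorem 1 applies with $A=(-\infty,-1]$, $A'=[1,\infty)$ and exchanged destinations.

## VI. Conclusions

For stationary processes satisfying Assumption 1, most of linear spectral factorization carries over to the nonlinear setting. There is an exact finite-dimensional factor that is causal, contracting and bi-Lipschitz. For convex costs its gain bounds approach the linear ones. The minimum-phase property can fail, and a reverse-time inverse takes its place.

The result concerns the exact transport field, and does not by itself certify a trained rolling diffusion sampler. The window length $d_0$ supplied by the proof can be very large. We have not determined the smallest possible state dimension, nor whether a BiLipREN followed by linear all-pass layers can generate the same class of processes.
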